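\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\qedsymbol}{\textbf{Q.E.D.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Boundedness of covariance-intersection Kalman filtering with singular dynamics over switching sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the distributed Kalman filter based on covariance intersection (CI) for linear Gaussian time-varying systems. The model is uniformly bounded, the process noise is uniformly nondegenerate, and every sensor is one of its own neighbors. The system matrix may be singular at every moment, and the directed network may switch arbitrarily. First, it is proven that the filter is bounded at all sensors if and only if some estimator using the same links has bounded mean square error at all sensors, which in turn is equivalent to a detectability condition on the network. This holds for a class of CI weights containing all weights bounded away from zero, as well as the trace-minimizing and determinant-minimizing ones. The noise-free error then decays exponentially. Next, the loss caused by CI is quantified. Suppose that the best estimator has error covariance at most $pI_n$, with $n\ge2$ and $p$ large. When the model bounds and a sufficiently small positive lower bound on the weights are fixed, the worst-case error of the filter started from the prior is $p^{\Theta(np)}$. Finally, for weights bounded away from zero, a single sensor is shown to have bounded covariance whenever a uniformly observable group of sensors reaches it with bounded delay, even if other sensors diverge.
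\end{abstract}

\section{Introduction}
In a sensor network, each device usually sees only a part of the state of the monitored process. A centralized Kalman filter overcomes this by gathering all measurements at one place. A distributed filter has to overcome it through exchanges between neighbors, and it then faces the difficulty that the estimates of neighbors are correlated in an unknown way. Covariance intersection (CI) \cite{JU} fuses such estimates without underestimating the error. Combined with local Kalman updates, it gives a filter that needs one exchange per sampling moment and whose messages do not grow with the network.

The basic question about this filter is whether its covariance matrices stay bounded. In \cite{BC}, boundedness is proven for time-invariant systems with an invertible system matrix, under global observability and a primitive weight matrix. In \cite{Qian}, the covariances are shown to converge in the same setting. Time-varying systems are treated by He, Xue and Fang \cite{HXF}, who call the algorithm the consistent distributed Kalman filter (CDKF). Their main result, Theorem 4, gives boundedness under uniform global observability and a fixed strongly connected graph. It requires the system matrices to be uniformly nonsingular on recurring windows, whose length is at least the number of sensors plus the observability horizon. Their convergence result, Theorem 5, requires uniform nonsingularity at all moments.

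Other work has weakened these conditions separately. Switching graphs are considered in \cite{WR,HXZF}, and sufficient conditions of detectability type on fixed graphs are given in \cite{LWHD,LWHW}. In \cite{SMS}, trace-minimizing weights are studied for a related filter and a time-invariant system. The closest result on general networks that we know is Theorem 1 of Hu, Chen, Sun and Yu \cite{HCSY}. It bounds the covariance of a sensor when the sensors that reach it uniformly are jointly uniformly observable. It assumes uniformly nonsingular system matrices and weights bounded away from zero.

Nonsingularity enters \cite{BC,HXF,HCSY} because the information matrices are propagated through $A_k^{-1}$, and a singular step does destroy information. Suppose that one sensor measures $x^1$, another measures $x^2$, and the dynamics replace $(x^1,x^2)$ by $(x^1+x^2,0)$ before the two communicate. The two old measurements determine the new state, whereas the two current estimates say almost nothing about it. The main observation of this paper is that, along any chain of sensors, such a loss can be significant fewer than $2n$ times in a window, where $n$ is the state dimension. This leads to the following contributions, all under the boundedness and noise conditions of Assumptions \ref{as:noise} and \ref{as:bound}, and without any nonsingularity of the system matrices.
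\begin{enumerate}
\item A necessary and sufficient condition for boundedness at all sensors is obtained on arbitrary switching digraphs with self-loops (Theorem \ref{th:main}). With admissible weights, the CDKF is bounded exactly when the optimal estimator with unlimited messages is bounded. The constant and adaptive weights of \cite{HXF} are admissible, and so are the trace-minimizing and determinant-minimizing weights. Exponential convergence follows (Theorem \ref{th:conv}).
\item If the optimal error covariance is at most $pI_n$, $p\ge2$, then the CDKF with dominant weights, a subclass containing those of \cite{HXF}, is ultimately bounded by $p^{Cnp}$ (Corollary \ref{co:p}). Here $C$ depends on the bounds on the model, the in-degrees and the weights, but not on the number of sensors. For $n\ge2$ and $p\ge640$, there is an example in which the true error exceeds $(p/160)^{(n-1)p/160}$ for every choice of weights (Theorem \ref{th:lower}).
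\item With dominant weights, a sensor reached with bounded delay by a uniformly observable group has, after a fixed time, a bound that is independent of the initialization (Theorem \ref{th:single}). This deletes the nonsingularity assumption from \cite[Theorem 4]{HXF} and, for graphs with self-loops, from \cite[Theorem 1]{HCSY}.
\end{enumerate}

Section \ref{se:pre} collects notations and two lemmas. Section \ref{se:problem} states the model and the filter. Section \ref{se:perf} proves the boundedness and convergence results. Section \ref{se:ex} studies two examples, and Section \ref{se:concl} concludes. Auxiliary proofs are in the appendices.

\section{Preliminaries and Notations}\label{se:pre}
The sensors form the set $\mathcal V=\{1,\dots,N\}$. At moment $k\ge1$, Sensor $i$ receives messages from a set $\mathcal N_{k,i}\subseteq\mathcal V$, which always contains $i$. For $0\le s\le k$, a \emph{route} from $(s,j)$ to $(k,i)$ is a sequence $\pi=(\pi_s,\dots,\pi_k)$ such that
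\[
\pi_s=j,\qquad \pi_k=i,\qquad \pi_{t-1}\in\mathcal N_{t,\pi_t}\quad(s<t\le k).
\]
A route can be prolonged in either direction by repeating its end node. For $1\le t\le k$, let $\mathcal C_{k,i}(t)$ be the set of all $j$ for which there is a route from $(t-1,j)$ to $(k,i)$. These are the sensors whose measurement at moment $t$ can reach Sensor $i$ by moment $k$.

We write $|x|$ for the Euclidean norm, $\|X\|$ for the spectral norm, and $|x|_X=(x^\top Xx)^{1/2}$ when $X\ge0$. Symmetric matrices are compared in the semidefinite order, $E$ is expectation, and $[a:b]$ is the set of integers from $a$ to $b$.

The first lemma is a robust form of the fact that a strictly decreasing chain of subspaces of $\mathbb R^n$ has at most $n$ steps. The second one records two standard properties of the prediction step, in which $G$ is the smoother gain of \cite{RTS}. Both are proven in Appendix \ref{ap:pre}.

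\begin{lemma}\label{le:pack}
Let $0<\epsilon\le1$. For $l\in[1:2n]$, let $v_l\in\mathbb R^n$ and $F_l\in\mathbb R^{n\times n}$ satisfy $|v_l|\le1$ and $\|F_l\|\le1$. If $|F_lv_{l'}|\le\epsilon$ whenever $l<l'$, then $\min_l|F_lv_l|\le7n\sqrt\epsilon$.
\end{lemma}

\begin{lemma}\label{le:pred}
Let $P>0$, $Q\ge I_n$ and $A\in\mathbb R^{n\times n}$. Put $\bar P=APA^\top+Q$ and $G=PA^\top\bar P^{-1}$. Then, for every $z$,
\begin{align}
|z|^2_{\bar P^{-1}}&=|Gz|^2_{P^{-1}}+|z-AGz|^2_{Q^{-1}},\label{eq:back}\\
|Az|^2_{\bar P^{-1}}&\le(1-\|\bar P\|^{-1})\,|z|^2_{P^{-1}}.\label{eq:forw}
\end{align}
\end{lemma}

\section{Problem Formulation and Distributed Filtering Algorithm}\label{se:problem}
The state $x_k\in\mathbb R^n$ and the measurements obey
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+\omega_k\quad(k\ge0),\qquad y_{k,i}=H_{k,i}x_k+v_{k,i}\quad(k\ge1,\ i\in\mathcal V).
\end{equation}
The matrices and the graphs are deterministic. Let $\Phi_{k,s}=A_{k-1}\cdots A_s$ and $\Phi_{s,s}=I_n$.

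\begin{assumption}\label{as:noise}
The vectors $x_0$, $\omega_k$ and $v_{k,i}$ are mutually independent, Gaussian and centered, with covariances $P_0$, $Q_k$ and $R_{k,i}>0$.
\end{assumption}

\begin{assumption}\label{as:bound}
Put $S_{k,i}=H_{k,i}^\top R_{k,i}^{-1}H_{k,i}$. There is $b\ge2$ such that, for all $k$ and $i$,
\[
\|A_k\|\le b,\qquad I_n\le Q_k\le bI_n,\qquad S_{k,i}\le bI_n,\qquad|\mathcal N_{k,i}|\le b.
\]
\end{assumption}

\begin{remark}
Any uniform positive lower bound on $Q_k$ becomes $Q_k\ge I_n$ after rescaling the state. The bound on $|\mathcal N_{k,i}|$ is automatic for $b\ge N$, and serves only to obtain constants that do not involve $N$. Thus Assumption \ref{as:bound} follows from Assumptions 1, 2 and 4 of \cite{HXF}, where the upper bound on the observability Gramian bounds $S_{k,i}$.
\end{remark}

The CDKF of \cite{HXF} is given in information form in Table \ref{ta:filter}. Its weights may depend on the covariance matrices, but not on the measured values. The matrices $\bar P_{k,i}$, $\tilde P_{k,i}$ and $P_{k,i}$ are positive definite for $k\ge1$.

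\begin{table}[ht]
\centering
\caption{The consistent distributed Kalman filter at Sensor $i$}\label{ta:filter}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline\hline
\textbf{Initialization}&$\hat x_{0,i}=0$,\quad $P_{0,i}\ge P_0$\\
\textbf{Prediction}&$\bar x_{k,i}=A_{k-1}\hat x_{k-1,i}$,\quad $\bar P_{k,i}=A_{k-1}P_{k-1,i}A_{k-1}^\top+Q_{k-1}$\\
\textbf{Measurement update}&$\tilde P_{k,i}^{-1}=\bar P_{k,i}^{-1}+S_{k,i}$,\quad $\phi_{k,i}=\tilde P_{k,i}(\bar P_{k,i}^{-1}\bar x_{k,i}+H_{k,i}^\top R_{k,i}^{-1}y_{k,i})$\\
\textbf{Local fusion}&$P_{k,i}^{-1}=\sum_{j\in\mathcal N_{k,i}}w_{k,i,j}\tilde P_{k,j}^{-1}$,\quad $\hat x_{k,i}=P_{k,i}\sum_{j\in\mathcal N_{k,i}}w_{k,i,j}\tilde P_{k,j}^{-1}\phi_{k,j}$,\\
&where $w_{k,i,j}\ge0$ and $\sum_{j\in\mathcal N_{k,i}}w_{k,i,j}=1$\\
\hline
\end{tabular}
\end{table}

Whatever the algorithm and however long its messages, the only data that can influence Sensor $i$ at moment $k$ are
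\[
\mathcal Y_{k,i}=\{y_{t,j}:t\in[1:k],\ j\in\mathcal C_{k,i}(t)\}.
\]
Hence the smallest attainable error covariance is the deterministic matrix $P^*_{k,i}=\operatorname{Cov}(x_k\mid\mathcal Y_{k,i})$, with $P^*_{0,i}=P_0$. It is attained when all sensors forward everything that they know. The information at moment $t$ contained in $\mathcal Y_{k,i}$ is denoted by
\[
S^{k,i}_t=\sum_{j\in\mathcal C_{k,i}(t)}S_{t,j}.
\]

\begin{definition}\label{de:det}
The system (\ref{eq:sys}) is \emph{network detectable}, with constants $\gamma\ge1$ and $0<\rho<1$, if for all $i\in\mathcal V$, $0\le s\le k$ and $x\in\mathbb R^n$,
\begin{equation}\label{eq:det}
|\Phi_{k,s}x|\le\gamma\Big(\rho^{k-s}|x|+\sum_{t=s+1}^k|\Phi_{t,s}x|_{S^{k,i}_t}\Big).
\end{equation}
\end{definition}

This is detectability in the output-to-state form of \cite{SW}, restricted to the outputs that can arrive in time. It says that a trajectory decays unless it is seen by a sensor that is able to report it. The reporting sensors may change over time, and no connectivity is implied.

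\section{Performance Analysis}\label{se:perf}
Assumptions \ref{as:noise} and \ref{as:bound} are in force throughout this section.

\subsection{Error Evaluation and Consistency}
Let $e_{k,i}=\hat x_{k,i}-x_k$. For an array $u=(u_j)_{j\in\mathcal V}$ of vectors, define
\[
(\mathcal F_ku)_i=P_{k,i}\sum_{j\in\mathcal N_{k,i}}w_{k,i,j}\bar P_{k,j}^{-1}u_j .
\]
By Table \ref{ta:filter}, the array of errors satisfies
\begin{equation}\label{eq:err}
e_k=\mathcal F_k(A_{k-1}e_{k-1})+\big(\text{a linear function of }\omega_{k-1}\text{ and the }v_{k,j}\big),
\end{equation}
where $A_{k-1}$ acts on each entry. The next lemma adapts the consistency theorem of \cite{JU,HXF} and the Lyapunov inequality of \cite{BC} to the present setting.

\begin{lemma}\label{le:cons}
For any weights, $P^*_{k,i}\le E\{e_{k,i}e_{k,i}^\top\}\le P_{k,i}$. Moreover, for $k\ge1$ and every array $u$,
\begin{equation}\label{eq:nonexp}
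\max_i|(\mathcal F_ku)_i|_{P_{k,i}^{-1}}\le\max_j|u_j|_{\bar P_{k,j}^{-1}}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:cons}.
\end{proof}

The following lemma shows that no algorithm can do without network detectability.

\begin{lemma}\label{le:nec}
If $P^*_{k,i}\le pI_n$ for all $k$ and $i$, where $p\ge1$, then the system is network detectable with $\gamma=2b^2\sqrt p$ and $\rho=\big(1-\frac1{2b^2p}\big)^{1/2}$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:nec}.
\end{proof}

\subsection{Choice of the CI Weights}
Some condition on the weights is needed, since a sensor could otherwise ignore all its neighbors. We place the condition on the fused matrix, so that individual weights may vanish.

\begin{definition}
Let $c\ge1$. The weights are \emph{$c$-dominant} if $\tilde P_{k,j}^{-1}\le cP_{k,i}^{-1}$, and \emph{$c$-admissible} if $\tilde P_{k,j}^{-1}\le c\|P_{k,i}\|P_{k,i}^{-2}$, in each case for all $k\ge1$, $i\in\mathcal V$ and $j\in\mathcal N_{k,i}$.
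\end{definition}

Since $P^{-1}\le\|P\|P^{-2}$, dominant weights are admissible with the same constant.

\begin{lemma}\label{le:weights}
\begin{enumerate}
\item If $P_{k,i}^{-1}\ge\underline w\sum_{j\in\mathcal N_{k,i}}\tilde P_{k,j}^{-1}$ for all $k,i$ and some $\underline w\in(0,1]$, then the weights are $\underline w^{-1}$-dominant. This covers all weights with $w_{k,i,j}\ge\underline w$, and the adaptive weights of \cite{HXF}.
\item Weights that minimize $\det P_{k,i}$ at each fusion step are $n$-dominant.
\item Weights that minimize $\tr P_{k,i}$ at each fusion step are $n$-admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:weights}. Parts 2) and 3) come from the classical optimality conditions of experimental design \cite{KW,Kiefer}.
\end{proof}

\subsection{Boundedness and Convergence of the CDKF}
Let $M_k=\max\{1,\max_i\|P_{k,i}\|\}$. The main result is the following.

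\begin{theorem}\label{th:main}
Under Assumptions \ref{as:noise} and \ref{as:bound}, consider the CDKF with $c$-admissible weights. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $\sup_{k,i}\|P^*_{k,i}\|<\infty$;
\item[(b)] the system is network detectable;
\item[(c)] $\sup_{k,i}\|P_{k,i}\|<\infty$;
\item[(d)] $\sup_{k,i}E|e_{k,i}|^2<\infty$.
\end{enumerate}
Moreover, suppose that (b) holds with constants $\gamma,\rho$. Take an integer $L\ge2$ with $\gamma^{2n}\rho^L\le1/4$, and put $\Lambda=15nL\gamma^{2n}b^{2L}$. Then
\begin{equation}\label{eq:main}
\sqrt{M_k}\le8bc_*^L\Lambda^2+2^{1-k/L}b^{3L/2}\sqrt{M_0},\qquad k\ge0,
\end{equation}
where $c_*$ depends only on $n,b,c,\gamma,L$. For $c$-dominant weights, one can take $c_*=c$.
\end{theorem}

The proof follows a direction of large uncertainty backward along all routes. Without nonsingularity, different routes may give different trajectories, so that (\ref{eq:det}) cannot be applied directly. The next lemma resolves this.

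\begin{lemma}\label{le:tree}
Let the system be network detectable, and let $L$ and $\Lambda$ be as in Theorem \ref{th:main}. Fix $(k,i)$ with $s=k-L\ge0$, and let $0<\eta\le Z$. Suppose that every route $\pi=(\pi_s,\dots,\pi_k)$ ending at $(k,i)$ carries vectors $z^\pi_s,\dots,z^\pi_k$ such that
\begin{enumerate}
\item[(R1)] $z_t^\pi$ depends on $\pi$ only through $(\pi_t,\dots,\pi_k)$;
\item[(R2)] $|z^\pi_t-A_{t-1}z^\pi_{t-1}|\le\eta$ and $|z^\pi_t|_{S_{t,\pi_{t-1}}}\le\eta$ for $s<t\le k$;
\item[(R3)] $|z^\pi_s|\le Z$.
\end{enumerate}
Then $|z_k^\pi|\le\frac14|z^\pi_s|+\Lambda\sqrt{\eta Z}$ for every such route $\pi$.
\end{lemma}
\begin{proof}
Put $\Delta=14nb^L\sqrt{\eta Z}$. For each route $\sigma$, let $\xi^\sigma_t=\Phi_{t,s}z^\sigma_s$. By (R2),
\begin{equation}\label{eq:exact}
|\xi^\sigma_t-z^\sigma_t|\le(1+b+\dots+b^{L-1})\eta\le b^L\eta\le\Delta/14.
\end{equation}
Fix $\pi$, and let $\mathcal R(t)$ be the set of routes that agree with $\pi$ on $[t:k]$. By (R1) and (\ref{eq:exact}),
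\begin{equation}\label{eq:merge}
|\xi^\sigma_t-\xi^\pi_t|\le2b^L\eta<\Delta\qquad\text{for }\sigma\in\mathcal R(t).
\end{equation}

\textbf{Step 1: Counting the separations.} Put $t_0=k$. Given $t_{l-1}$, let $t_l$ be the largest $t\in[s:t_{l-1}]$ at which some $\sigma\in\mathcal R(t_{l-1})$ satisfies $|\xi^\sigma_t-\xi^\pi_t|>\Delta$, and let $\sigma^l$ be such a route. The construction stops when there is no such $t$. By (\ref{eq:merge}), $t_l<t_{l-1}$.

Suppose that $t_1,\dots,t_{2n}$ all exist. Define
\[
v_l=\frac{z_s^{\sigma^l}-z_s^\pi}{2Z},\qquad F_l=b^{-L}\Phi_{t_l,s}.
\]
Both have norm at most $1$. For $l<l'$ we have $\sigma^{l'}\in\mathcal R(t_{l'-1})\subseteq\mathcal R(t_l)$, so (\ref{eq:merge}) gives $|F_lv_{l'}|\le\eta/Z$. On the other hand, $|F_lv_l|>\Delta/(2Zb^L)=7n\sqrt{\eta/Z}$ for all $l$. This contradicts Lemma \ref{le:pack}. Hence the last moment constructed is $t_m$ for some $m<2n$. Put $t_{m+1}=s$.

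\textbf{Step 2: Detectability between separations.} Let $l\in[1:m+1]$, and write $k'=t_{l-1}$ and $i'=\pi_{k'}$. Take $t$ with $t_l<t\le k'$ and $j\in\mathcal C_{k',i'}(t)$. There is a route $\sigma\in\mathcal R(k')$ with $\sigma_{t-1}=j$, and Step 1 ensures $|\xi^\sigma_t-\xi^\pi_t|\le\Delta$. Therefore
\[
|\xi^\pi_t|_{S_{t,j}}\le|z_t^\sigma|_{S_{t,j}}+\sqrt b\,|z^\sigma_t-\xi^\pi_t|\le\frac\Delta{14}+\sqrt b\Big(\frac\Delta{14}+\Delta\Big)\le b\Delta .
\]
There are at most $b^L$ such $j$, so $|\xi^\pi_t|_{S_t^{k',i'}}\le b^{L/2+1}\Delta\le b^L\Delta$. Applying (\ref{eq:det}) at Sensor $i'$ on $[t_l:t_{l-1}]$ yields
\[
|\xi^\pi_{t_{l-1}}|\le\gamma\big(\rho^{t_{l-1}-t_l}|\xi^\pi_{t_l}|+(t_{l-1}-t_l)b^L\Delta\big).
\]
Combining these $m+1\le2n$ inequalities, we get
\[
|\xi^\pi_k|\le\gamma^{2n}\big(\rho^L|z^\pi_s|+Lb^L\Delta\big)\le\tfrac14|z_s^\pi|+14nL\gamma^{2n}b^{2L}\sqrt{\eta Z}.
\]
Finally, $|z^\pi_k-\xi^\pi_k|\le b^L\sqrt{\eta Z}$ by (\ref{eq:exact}).
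\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Lemma \ref{le:cons} gives (c)$\Rightarrow$(d)$\Rightarrow$(a), and Lemma \ref{le:nec} gives (a)$\Rightarrow$(b). It remains to derive (\ref{eq:main}) from (b). Since $\tilde P_{t,j}\le\bar P_{t,j}\le(b^2M_{t-1}+b)I_n$, and fusion preserves a common upper bound, we have
\begin{equation}\label{eq:growth}
M_t\le b^3M_{t-1}.
\end{equation}
Fix $k>L$ and $i$, and put $s=k-L$. Let $\mathcal X$ be the set of pairs $(t,\pi_t)$, $s<t\le k$, that lie on routes ending at $(k,i)$. It has at most $b^L$ elements.

\textbf{Step 1: Removing small eigenvalues.} Put $\delta(g)=(32bg^L\Lambda^2)^{-1}$. We find $g\in[1,c_*]$ and, for each $(t,j)\in\mathcal X$, a spectral projection $\Pi_{t,j}$ of $P_{t,j}$ such that, for all $z$ and all $j'\in\mathcal N_{t,j}$,
\begin{equation}\label{eq:proj}
|\Pi_{t,j}z|^2_{\tilde P_{t,j'}^{-1}}\le g|z|^2_{P_{t,j}^{-1}},\qquad|z-\Pi_{t,j}z|\le\delta(g)\sqrt{M_s}\,|z|_{P_{t,j}^{-1}}.
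\end{equation}
For dominant weights, take $\Pi_{t,j}=I_n$ and $g=c_*=c$. In the general case, define
\[
\epsilon_0=1,\qquad g_l=cb^{3L}/\epsilon_l,\qquad\epsilon_{l+1}=\delta(g_l)^2<\epsilon_l,
\]
and put $J=\lfloor nb^L\rfloor$ and $c_*=g_J$. The matrices indexed by $\mathcal X$ have at most $J$ eigenvalues in total. Hence one of the intervals $(\epsilon_{l+1}M_s,\epsilon_lM_s]$, $l\in[0:J]$, contains none of them. For this $l$, let $g=g_l$, and let $\Pi_{t,j}$ project onto the eigenspaces with eigenvalues above $\epsilon_lM_s$. By admissibility and (\ref{eq:growth}),
\[
|\Pi_{t,j}z|^2_{\tilde P_{t,j'}^{-1}}\le cb^{3L}M_s|\Pi_{t,j}z|^2_{P_{t,j}^{-2}}\le g|z|^2_{P_{t,j}^{-1}}.
\]
The other eigenvalues are at most $\delta(g)^2M_s$, which gives the second inequality of (\ref{eq:proj}).

\textbf{Step 2: Backward trajectories.} Let $z_k$ be a leading eigenvector of $P_{k,i}$, scaled so that $|z_k|^2=\|P_{k,i}\|$. Then $|z_k|_{P_{k,i}^{-1}}=1$. Put $G_{t,j}=P_{t-1,j}A_{t-1}^\top\bar P_{t,j}^{-1}$, and define along every route
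\[
z^\pi_k=z_k,\qquad z^\pi_{t-1}=G_{t,\pi_{t-1}}\Pi_{t,\pi_t}z^\pi_t .
\]
Property (R1) is clear. Write $z'=\Pi_{t,\pi_t}z_t^\pi$ and $j=\pi_{t-1}$. By (\ref{eq:back}) and (\ref{eq:proj}),
\begin{equation}\label{eq:cost}
|z'|^2_{S_{t,j}}+|z'-A_{t-1}z^\pi_{t-1}|^2_{Q_{t-1}^{-1}}+|z^\pi_{t-1}|^2_{P_{t-1,j}^{-1}}=|z'|^2_{\tilde P_{t,j}^{-1}}\le g|z^\pi_t|^2_{P_{t,\pi_t}^{-1}}.
\end{equation}
By backward induction, both sides of (\ref{eq:cost}) are at most $g^L$. It follows from (\ref{eq:proj}) that $|z_t^\pi-z'|\le\delta(g)\sqrt{g^LM_s}$. As $Q_{t-1}\le bI_n$, $S_{t,j}\le bI_n$ and $P_{s,j}\le M_sI_n$, properties (R2) and (R3) hold with
\[
\eta=\sqrt{bg^L}\,\big(1+\delta(g)\sqrt{M_s}\big)\le Z=2\sqrt{bg^LM_s}.
\]

\textbf{Step 3: A route without loss.} The fusion rule gives
\[
\sum_{j\in\mathcal N_{t,\pi_t}}w_{t,\pi_t,j}|z'|^2_{\tilde P_{t,j}^{-1}}=|z'|^2_{P_{t,\pi_t}^{-1}}\le|z^\pi_t|^2_{P_{t,\pi_t}^{-1}}.
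\]
Thus, for at least one neighbor $j$, (\ref{eq:cost}) holds with $1$ in place of $g$. Selecting such a neighbor for $t=k,k-1,\dots,s+1$ produces a route with $|z_s^\pi|\le\sqrt{M_s}$. Furthermore,
\[
\Lambda^2\eta Z=2bg^L\Lambda^2\sqrt{M_s}+\tfrac1{16}M_s\le\big(\tfrac14\sqrt{M_s}+4bg^L\Lambda^2\big)^2.
\]
Apply Lemma \ref{le:tree} to this route and maximize over $i$. The result is
\[
\sqrt{M_k}\le\tfrac12\sqrt{M_{k-L}}+4bc_*^L\Lambda^2,\qquad k>L.
\]
For $k\le L$, (\ref{eq:growth}) gives $M_k\le b^{3L}M_0$. Iteration now proves (\ref{eq:main}).
\end{proof}

The bound can be expressed through the best attainable error alone.

\begin{corollary}\label{co:p}
Suppose that the weights are $c$-dominant and that $P^*_{k,i}\le pI_n$ for all $k$ and $i$, where $p\ge2$. Then
\[
\limsup_{k\to\infty}M_k\le p^{Cnp},\qquad\sup_kM_k\le p^{Cnp}M_0,
\]
where $C=C_b(1+\ln c)$ and $C_b$ depends only on $b$.
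\end{corollary}
\begin{proof}
The constants of Lemma \ref{le:nec} satisfy $\gamma^2=4b^4p$ and $\ln(1/\rho)\ge1/(4b^2p)$. So we may take $L=\lceil4b^2p(\ln4+n\ln(4b^4p))\rceil$. Both $L$ and $\ln\Lambda$ are then at most $np\ln p$ times a constant depending only on $b$, and (\ref{eq:main}) with $c_*=c$ gives the claim.
\end{proof}

For the usual classes of networks, the condition of Theorem \ref{th:main} takes a familiar form. A \emph{root component} of a fixed digraph is a strongly connected component that receives no message from outside.

\begin{corollary}\label{co:graph}
Let the weights be $c$-admissible.
\begin{enumerate}
\item Suppose that, for some $B$, the union of any $B$ consecutive graphs is strongly connected. Then the CDKF is bounded if and only if the centralized Kalman filter is bounded.
\item Suppose that the graph is fixed. Then the CDKF is bounded if and only if, for every root component, the Kalman filter using all measurements of that component is bounded.
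\end{enumerate}
\end{corollary}
\begin{proof}
1) Let $P_k^c$ be the centralized covariance. Clearly $P^c_k\le P^*_{k,i}$. The set of sensors reached by a given measurement grows at least once every $B$ moments until it equals $\mathcal V$. Hence, with $D=NB$, $\mathcal Y_{k,i}$ contains all measurements up to moment $k-D$. Predicting from that moment gives $\|P^*_{k,i}\|\le b^{2D}(\|P^c_{k-D}\|+1)$ for $k\ge D$. So (a) holds exactly when $P^c_k$ is bounded.

2) A sensor in a root component has access to the data of that component only. Conversely, every sensor has access to all data of some root component with delay at most $N$. The same two comparisons apply.
\end{proof}

\begin{remark}
In 1), uniform detectability of the global system in the sense of \cite{AM} is therefore enough, since it bounds the centralized Kalman filter. Part 2) is a time-varying counterpart, for the CDKF, of the condition found in \cite{PM} for the existence of distributed observers of time-invariant systems.
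\end{remark}

Once boundedness is known, the Lyapunov function of \cite{BC,HXF} gives convergence. Inequality (\ref{eq:forw}) replaces their use of $A_k^{-1}$.

\begin{theorem}\label{th:conv}
Under the assumptions of Theorem \ref{th:main}, let the system be network detectable. Then $\bar p=\sup_{k,i}\|\bar P_{k,i}\|$ is finite, and every solution of the noise-free error equation $\mu_k=\mathcal F_k(A_{k-1}\mu_{k-1})$ satisfies
\[
\max_i|\mu_{k,i}|\le b\sqrt{\bar p}\,(1-1/\bar p)^{(k-s-1)/2}\max_i|\mu_{s,i}|,\qquad k>s\ge0.
\]
In particular, $E\{e_{k,i}\}\to0$ exponentially for arbitrary deterministic initial estimates.
\end{theorem}
\begin{proof}
Theorem \ref{th:main} gives $\bar p<\infty$. Let $V_k=\max_i|\mu_{k,i}|_{P_{k,i}^{-1}}$. By (\ref{eq:nonexp}) and $\bar P_{s+1,j}\ge I_n$, we have $V_{s+1}\le b\max_i|\mu_{s,i}|$. By (\ref{eq:nonexp}) and (\ref{eq:forw}), $V_{k+1}^2\le(1-1/\bar p)V_k^2$ for $k>s$. Lastly, $P_{k,i}\le\bar pI_n$ gives $|\mu_{k,i}|\le\sqrt{\bar p}\,V_k$. The mean error solves the noise-free equation by (\ref{eq:err}).
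\end{proof}

\subsection{Boundedness at a Single Sensor}
Theorem \ref{th:main} concerns all sensors at once. Under observability, one sensor can be treated on its own, even though the sensors that inform it may have unbounded covariances.

\begin{theorem}\label{th:single}
Under Assumptions \ref{as:noise} and \ref{as:bound}, let the weights be $c$-dominant. Let $i\in\mathcal V$, $\mathcal U\subseteq\mathcal V$, $\alpha>0$, and let $D\ge1$ and $\bar N\ge0$ be integers. Suppose that there is a route from $(s,j)$ to $(s+D,i)$ for all $s\ge0$ and $j\in\mathcal U$, and that
\begin{equation}\label{eq:obs}
\sum_{t=k}^{k+\bar N}\sum_{j\in\mathcal U}\Phi_{t,k}^\top S_{t,j}\Phi_{t,k}\ge\alpha I_n,\qquad k\ge1.
\end{equation}
Then, for $k\ge(n|\mathcal U|+1)(D+\bar N)$, the norm $\|P_{k,i}\|$ is bounded by a constant depending only on $n,b,c,|\mathcal U|,D,\bar N,\alpha$.
\end{theorem}
\begin{proof}
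In this proof, put $L=D+\bar N$, $m=n|\mathcal U|+1$ and $\kappa=2(cb^2)^L$. Choose $\epsilon\in(0,1/2]$ so that
\begin{equation}\label{eq:eps}
(\bar N+1)|\mathcal U|\,b^{2L}(2\sqrt c+3\sqrt b)^2\epsilon^2<\alpha,
\end{equation}
and put $\Gamma=\kappa^2/\epsilon^2$. Call $P$ \emph{$\theta$-small off} a subspace $W$ if $f^\top Pf\le\theta|f|^2$ for all $f\perp W$. The least dimension of such a $W$ is the number $d(P,\theta)$ of eigenvalues of $P$ above $\theta$. We use two facts.

(i) Suppose that there is a route from $(s,j)$ to $(t,j')$ with $t-s\le L$. Dominance gives $P_{t,j'}\le c^L(\Phi_{t,s}P_{s,j}\Phi_{t,s}^\top+b^{2L}I_n)$. So if $P_{s,j}$ is $\theta$-small off $W$, with $\theta\ge1$, then $P_{t,j'}$ is $\kappa\theta$-small off $\Phi_{t,s}W$. In particular, $d(P_{t,j'},\kappa\theta)\le d(P_{s,j},\theta)$.

(ii) Let $P>0$ be $\theta$-small off $W$, and let $u$ be a unit vector in the span of the eigenvectors with eigenvalues above $\theta/\epsilon^2$. Then $u$ is within distance $\epsilon$ of $W$, since $f^\top u\le|f|_P|u|_{P^{-1}}\le\epsilon$ for unit $f\perp W$.

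\textbf{Step 1: A window of constant dimensions.} Let $k\ge mL$ and $s_l=k-(m-l)L$ for $l\in[0:m]$. By (i), each $d(P_{s_l,j},\Gamma^l)$ is nonincreasing in $l$. Their sum over $j\in\mathcal U$ is less than $m$. Hence there is $l<m$ such that, with $s=s_l$ and $\theta=\Gamma^l$,
\[
d(P_{s,j},\theta)=d(P_{s+L,j},\Gamma\theta)=:d_j\qquad\text{for all }j\in\mathcal U.
\]
Choose $W_j$ of dimension $d_j$ such that $P_{s,j}$ is $\theta$-small off $W_j$.

\textbf{Step 2: The images of $W_j$ are almost unobserved.} Let $j\in\mathcal U$ and $s<t\le s+L$. By (i), $P_{t,j}$ is $\kappa\theta$-small off $\Phi_{t,s}W_j$, and $d(P_{t,j},\kappa\theta/\epsilon^2)\ge d_j$. Let $U$ be the span of $d_j$ leading eigenvectors of $P_{t,j}$. For $u\in U$, let $v$ be its orthogonal projection onto $\Phi_{t,s}W_j$. By (ii) and dominance,
\[
|u-v|\le\epsilon|u|,\qquad|u|\le2|v|,\qquad|u|_{S_{t,j}}\le\sqrt c\,|u|_{P_{t,j}^{-1}}\le\sqrt c\,\epsilon|u|.
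\]
The map $u\mapsto v$ is injective and $\dim\Phi_{t,s}W_j\le d_j$, so the map is onto. Consequently,
\begin{equation}\label{eq:unseen}
|v|_{S_{t,j}}\le2(\sqrt c+\sqrt b)\epsilon|v|\qquad\text{for all }v\in\Phi_{t,s}W_j.
\end{equation}

\textbf{Step 3: Observability.} Suppose that $\|P_{s+D,i}\|>\kappa\theta/\epsilon^2$, and let $x$ be a leading unit eigenvector. By (i) and (ii), $x$ is within distance $\epsilon$ of $\Phi_{s+D,s}W_j$ for every $j\in\mathcal U$. Splitting $x$ into its projection and the remainder, and using (\ref{eq:unseen}), we obtain
\[
|\Phi_{t,s+D}x|_{S_{t,j}}\le b^L(2\sqrt c+3\sqrt b)\epsilon,\qquad t\in[s+D:s+L],\ j\in\mathcal U.
\]
By (\ref{eq:eps}), this contradicts (\ref{eq:obs}). Thus $\|P_{s+D,i}\|\le\kappa\theta/\epsilon^2\le\Gamma^m$. At most $m$ applications of (i) with $W=\{0\}$ give $\|P_{k,i}\|\le(\kappa\Gamma)^m$.
\end{proof}

\begin{remark}
On a fixed strongly connected graph, take $\mathcal U=\mathcal V$ and $D=N$. Theorem \ref{th:single} then shows that \cite[Theorem 4]{HXF} remains true when its Assumption 5, on nonsingular windows, is deleted. By Theorems \ref{th:main} and \ref{th:conv}, the conclusion of \cite[Theorem 5]{HXF} holds in the same setting, with an exponential rate. Taking for $\mathcal U$ the sensors that reach $i$ uniformly gives \cite[Theorem 1]{HCSY}, for graphs with self-loops, without its lower bound on $A_kA_k^\top$.
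\end{remark}

\section{Example Studies}\label{se:ex}
Two examples are worked out exactly in this section. The first one shows that the exponent in Corollary \ref{co:p} has the right order. The second one shows that optimizing the weights does not by itself ensure boundedness.

\subsection{Sharpness of the Bound}
\begin{theorem}\label{th:lower}
For every $n\ge2$ and $p\ge640$, there is a system with $2^{n-1}$ sensors that satisfies Assumptions \ref{as:noise} and \ref{as:bound} with $b=4$, and has the following properties.
\begin{enumerate}
\item $P^*_{k,i}\le pI_n$ for all $k$ and $i$.
\item There is a moment $k$ at which the CDKF with $P_{0,i}=P_0=I_n$ satisfies $E|e_{k,i}|^2>(p/160)^{(n-1)p/160}$, for all sensors $i$ and all choices of weights.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: Construction.} Let $h\ge3$ be the largest integer with $10\cdot4^h\le p$, and put
\[
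f=4^h>p/40,\qquad r=n-1,\qquad\ell=h+(h-1)f\ge131,\qquad\tau=r\ell .
\]
The coordinates of the state are $x^0,\dots,x^r$, and the sensors are labeled by $i\in\{0,1\}^r$. For $m\in[1:r]$, let $\mathcal T_m=\{(m-1)\ell+q\tau:q=0,1,\dots\}$. These sets partition the nonnegative multiples of $\ell$. Define:
\begin{itemize}
\item $\theta_m(t)=0$ if $t\le(m-1)\ell$ or $t\in\mathcal T_m$, and otherwise $\theta_m(t)=2^{t+1-t'}$, where $t'$ is the first element of $\mathcal T_m$ after $t$;
\item $\lambda_m(t)=0$ if $t+1\in\mathcal T_m$, and otherwise $\lambda_m(t)=2$;
\item $a_t=2$ if $t\ge\tau$ and $(t\bmod\ell)<h$, and otherwise $a_t=2^{-1/f}$.
\end{itemize}
All noise covariances and $P_0$ are identity matrices, and
\begin{gather*}
A_t=a_t\diag(1,\lambda_1(t),\dots,\lambda_r(t)),\qquad H_{t,i}x=\big(x^m-i_m\theta_m(t)x^0\big)_{m=1}^r,\\
u_{t,i}=(1,i_1\theta_1(t),\dots,i_r\theta_r(t))^\top .
\end{gather*}
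When $t\in\mathcal T_m$ and $t\ge\tau$, the set $\mathcal N_{t,i}$ consists of $i$ and the label that differs from $i$ in bit $m$ only. At all other moments, $\mathcal N_{t,i}=\{i\}$.

At each moment, the nonzero $\theta_m(t)$ are distinct powers of $2$ not exceeding $1$. Hence $\|H_{t,i}\|^2=|u_{t,i}|^2\le7/3$, and Assumption \ref{as:bound} holds with $b=4$. The definitions also give
\begin{equation}\label{eq:u}
H_{t,i}u_{t,i}=0,\qquad u_{t,j}=u_{t,i}\ \ (j\in\mathcal N_{t,i}),\qquad A_tu_{t,i}=a_t(u_{t+1,i}-d_{t,i}),
\end{equation}
where $|d_{t,i}|\le2^{2-\tau}$, and $d_{t,i}=0$ unless $\ell$ divides $t$.

\textbf{Step 2: The optimal error.} Let $t\in\mathcal T_m$ and $t\ge\tau$. Then $\theta_m(t-1)=1$. So the $m$th components of the measurements taken at moment $t-1$ by the two communicating sensors differ by $\pm x^0_{t-1}$ plus a noise of variance $2$. Since $a_{t-1}\le1$, each of them obtains an estimate of $x^0_t$ with error variance at most $3$.

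At all other moments, let the sensor predict $x^0$, starting from the prior. The error variance then evolves by $V\mapsto a_t^2V+1$. During the $h$ steps with $a_t=2$, it stays below $4^h(3+1/3)\le4f$. The other steps preserve $V\le4f$, because $4^{-1/f}\le1-3/(4f)$.

Denote this estimate by $\check x^0_t$. The estimate $u_{t,i}\check x_t^0+(0,y_{t,i}^\top)^\top$ of $x_t$ has error $u_{t,i}(\check x^0_t-x^0_t)+(0,v_{t,i}^\top)^\top$, a sum of independent terms. Its covariance has norm at most $\frac73\cdot4f+1\le10f\le p$. This proves 1).

\textbf{Step 3: The error of the CDKF.} Let $\mu_t=\mathcal F_t(A_{t-1}\mu_{t-1})$ with $\mu_{0,i}=u_{0,i}=(1,0,\dots,0)^\top$. By (\ref{eq:err}), $e_{t,i}$ equals $-x_0^0\mu_{t,i}$ plus terms independent of $x_0^0$. Thus $E|e_{t,i}|^2\ge|\mu_{t,i}|^2$.

Let $\kappa_t=a_0\cdots a_{t-1}$ and $\kappa_0=1$. The smallest value of $\kappa_t$ is $\kappa_\tau=2^{-\tau/f}$, and $\kappa_{\tau+q\ell}=2^q\kappa_\tau$ for $q\ge0$. Take $\nu=\lceil\tau/2\rceil$ and $k=\tau+\nu\ell$. Then $\kappa_k\ge2^{\tau/2-\tau/64}\ge r$ and $k+1\le\tau^2$.

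By (\ref{eq:u}), $\bar P_{t,j}^{-1}u_{t,j}=\tilde P_{t,j}^{-1}u_{t,i}$ for $j\in\mathcal N_{t,i}$. Hence $\mathcal F_tu_t=u_t$ for any weights. The array $\zeta_t=\mu_t-\kappa_tu_t$ therefore satisfies $\zeta_0=0$ and $\zeta_{t+1}=\mathcal F_{t+1}(A_t\zeta_t-\kappa_{t+1}d_t)$. From (\ref{eq:nonexp}), (\ref{eq:forw}) and $\bar P_{t,j}\ge I_n$,
\[
|\zeta_{k,i}|_{P_{k,i}^{-1}}\le2^{2-\tau}\sum_{0\le t<k,\ \ell\mid t}\kappa_{t+1}\le2^{2-\tau}(r+2\kappa_k)\le12\cdot2^{-\tau}\kappa_k .
\]
Induction in Table \ref{ta:filter} gives $P_{t,i}\le\operatorname{Cov}(x_t)$. So the $(0,0)$ entry of $P_{k,i}$ is at most $\sum_{t=0}^k(\kappa_k/\kappa_t)^2\le\tau^24^\nu$. By the Cauchy--Schwarz inequality and $\tau\ge131$, the coordinate $0$ of $\zeta_{k,i}$ has modulus at most $12\tau2^{\nu-\tau}\kappa_k\le\kappa_k/2$. It follows that
\[
E|e_{k,i}|^2\ge\kappa_k^2/4\ge2^{\tau-\tau/32-2}\ge2^{\tau/2}\ge(f/4)^{rf/4}>(p/160)^{(n-1)p/160}.\qedhere
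\]
\end{proof}

\begin{remark}
Equal weights are $2$-dominant in this example. Fix $b\ge4$ and $c\ge2$, and start the filter from $P_{0,i}=P_0$. By Corollary \ref{co:p} and Theorem \ref{th:lower}, the worst-case values of both $\sup_{k,i}\|P_{k,i}\|$ and $\sup_{k,i}E|e_{k,i}|^2$ are then $p^{\Theta(np)}$ for $n\ge2$ and $p\ge640$. For trace-minimizing weights we have proven boundedness, but not an upper bound of this order.
\end{remark}

\subsection{Weights Minimizing the Spectral Norm}
Take two sensors that communicate at every moment, $P_{0,i}=P_0=I_3$, $R_{k,i}=1$, and
\[
A_k=\begin{pmatrix}0&2&0\\1&0&0\\0&0&0\end{pmatrix},\qquad Q_k=\begin{pmatrix}2&0&1\\0&1&0\\1&0&2\end{pmatrix},\qquad H_{k,1}=(0,0,1),\qquad H_{k,2}=(0,1,0).
\]
The system is globally observable. By Corollary \ref{co:graph}, the CDKF is bounded with each of the weight rules of Lemma \ref{le:weights}.

Now let the weights minimize $\|P_{k,i}\|$. Suppose that both sensors hold the same matrix, whose $(1,2)$ entry is zero and whose first two diagonal entries $\beta_1,\beta_2$ satisfy $\beta_2\le\beta_1\le4\beta_2$. This is true initially. If Sensor 1 receives weight $w$, the next fused matrix splits into its $(2,2)$ entry, which is at most $\beta_1+1$, and the following block on coordinates $1$ and $3$:
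\[
\begin{pmatrix}4\beta_2+2&1\\1&2\end{pmatrix}-\frac w{1+2w}\begin{pmatrix}1&2\\2&4\end{pmatrix}.
\]
The entries of this block are positive and strictly decreasing in $w$, so its norm is strictly decreasing. This norm is at least $4\beta_2+5/3>\beta_1+1$. Thus $w=1$ is the only minimizer at both sensors. The new entries $\beta_1'=4\beta_2+5/3$ and $\beta_2'=\beta_1+1$ again satisfy $\beta_2'\le\beta_1'\le4\beta_2'$. Hence $\beta_2$ is multiplied by more than $4$ every two moments, and $P_{k,i}$ is unbounded.

\section{Conclusion}\label{se:concl}
This paper has characterized the boundedness of the CI-based distributed Kalman filter for uniformly bounded linear Gaussian models with uniformly nondegenerate process noise. With admissible weights, on any sequence of digraphs with self-loops, the filter is bounded at all sensors exactly when some estimator is. Neither nonsingularity of the system matrices nor connectivity is required. For dominant weights, the worst-case error has been determined up to a constant factor in the exponent, and nonsingularity has also been removed from the observability criterion for a single sensor.

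\appendices
\section{Proofs of Lemmas \ref{le:pack} and \ref{le:pred}}\label{ap:pre}
For Lemma \ref{le:pack}, put $J=\lfloor\sqrt{3/\epsilon}\rfloor$. The sums $\sum_l\nu_lv_l$ with $\nu\in[0:J]^{2n}$ lie in the ball of radius $2nJ$. By the usual comparison of volumes, this ball contains at most $(1+2/\epsilon)^n$ points with mutual distances greater than $2nJ\epsilon$. The number of choices of $\nu$ is $(J+1)^{2n}>(3/\epsilon)^n\ge(1+2/\epsilon)^n$. Subtracting two close sums gives integers $m_l\in[-J:J]$, not all zero, with $|\sum_lm_lv_l|\le2nJ\epsilon$. For the first $l$ with $m_l\ne0$,
\[
|F_lv_l|\le\Big|F_l\sum_{l'}m_{l'}v_{l'}\Big|+\sum_{l'>l}|m_{l'}|\,|F_lv_{l'}|\le4nJ\epsilon\le7n\sqrt\epsilon .
\]

For Lemma \ref{le:pred}, put $\xi=\bar P^{-1}z$. Then $Gz=PA^\top\xi$ and $z-AGz=Q\xi$. So the right side of (\ref{eq:back}) equals $\xi^\top\bar P\xi=|z|^2_{\bar P^{-1}}$. Inequality (\ref{eq:forw}) follows from
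\[
\|\bar P^{-1/2}AP^{1/2}\|^2=\|I_n-\bar P^{-1/2}Q\bar P^{-1/2}\|\le1-\|\bar P\|^{-1}.
\]
\hfill\textbf{Q.E.D.}

\section{Proof of Lemma \ref{le:cons}}\label{ap:cons}
The lower bound holds because $\hat x_{k,i}$ is a function of $\mathcal Y_{k,i}$. The upper bound holds at $k=0$. If it holds at $k-1$, the prediction error of Sensor $j$ has second moment at most $\bar P_{k,j}$. Hence
\[
\xi_j=\tilde P_{k,j}^{-1}(\phi_{k,j}-x_k)=\bar P_{k,j}^{-1}(\bar x_{k,j}-x_k)+H_{k,j}^\top R_{k,j}^{-1}v_{k,j}
\]
has second moment at most $\tilde P_{k,j}^{-1}$. By convexity, $P_{k,i}^{-1}e_{k,i}=\sum_jw_{k,i,j}\xi_j$ has second moment at most $P_{k,i}^{-1}$, which is the upper bound at $k$.

For (\ref{eq:nonexp}), let $z=(\mathcal F_ku)_i$, and let $V$ be the right side. The Cauchy--Schwarz inequality and $\sum_jw_{k,i,j}\bar P_{k,j}^{-1}\le P_{k,i}^{-1}$ give
\[
|z|^2_{P_{k,i}^{-1}}=\sum_jw_{k,i,j}z^\top\bar P_{k,j}^{-1}u_j\le V\Big(\sum_jw_{k,i,j}|z|^2_{\bar P_{k,j}^{-1}}\Big)^{1/2}\le V|z|_{P_{k,i}^{-1}}.
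\]
\hfill\textbf{Q.E.D.}

\section{Proof of Lemma \ref{le:nec}}\label{ap:nec}
The case $s=k$ of (\ref{eq:det}) is trivial, so fix $i$ and $s<k$. For $t\le k$, let $X_t$ be the covariance of $x_t$ given those elements of $\mathcal Y_{k,i}$ that were measured up to moment $t$. These include $\mathcal Y_{t,i}$, because a route ending at $(t,i)$ can be prolonged to $(k,i)$. Hence $X_t\le pI_n$. The Kalman recursion reads
\[
\bar X_t=A_{t-1}X_{t-1}A_{t-1}^\top+Q_{t-1},\qquad X_t^{-1}=\bar X_t^{-1}+S_t^{k,i},
\]
and gives $I_n\le\bar X_t\le2b^2pI_n$. Put $\xi_t=\Phi_{t,s}x$ and $V_t=|\xi_t|_{\bar X_t^{-1}}$. Then $V_{s+1}\le b|x|$. By (\ref{eq:forw}), for $s<t<k$,
\[
V_{t+1}\le\rho|\xi_t|_{X_t^{-1}}\le\rho V_t+|\xi_t|_{S_t^{k,i}}.
\]
Therefore
\[
|\xi_k|\le b\sqrt{2p}\,V_k\le b\sqrt{2p}\Big(b\rho^{k-s-1}|x|+\sum_{t=s+1}^{k-1}|\xi_t|_{S_t^{k,i}}\Big).
\]
Since $\rho\ge1/\sqrt2$, this implies (\ref{eq:det}) with $\gamma=2b^2\sqrt p$. \hfill\textbf{Q.E.D.}

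\section{Proof of Lemma \ref{le:weights}}\label{ap:weights}
Part 1) follows by keeping one term of the sum. The adaptive weights of \cite{HXF} are designed to satisfy $P_{k,i}^{-1}\ge\sum_ja_{i,j}\tilde P_{k,j}^{-1}$ for fixed weights $a_{i,j}$ that are positive on all links. So $\underline w$ can be taken as the smallest of these.

For the other parts, write $P=P_{k,i}$ and $\Omega=\tilde P_{k,j}^{-1}$. Moving the weights toward neighbor $j$ gives the feasible matrices $P(\lambda)=((1-\lambda)P^{-1}+\lambda\Omega)^{-1}$, $0\le\lambda\le1$. At a minimizer, the derivative of the criterion at $\lambda=0$ is nonnegative. For $\ln\det P(\lambda)$, this says $\tr(P\Omega)\le n$. Hence $P^{1/2}\Omega P^{1/2}\le nI_n$, which is 2). For $\tr P(\lambda)$, it says $\tr(P\Omega P)\le\tr P$. Hence $P\Omega P\le n\|P\|I_n$, which is 3). \hfill\textbf{Q.E.D.}

\end{document}
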